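# Global uniqueness for the Stein transformation is co-NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a real $n\times n$ matrix $A$, the Stein transformation $S_A(X):=X-AXA^T$ acts on real symmetric matrices. It has the GUS-property if its semidefinite linear complementarity problem has exactly one solution for every constant term. When $n=2$, a theorem of Balaji on the Lorentz cone gives a simple test for this property. We prove that, for general $n$, deciding it is co-NP-hard in the strong sense. This holds even when $A$ is tridiagonal, has spectral radius $\rho(A)<1$ and has numerical radius $w(A)=1$. We also prove that $S_{A\oplus rI_n}$ has the GUS-property for all $0<r<1$ if and only if $\rho(A)<1$ and $S_A$ is monotone. Finally, $1/\sqrt2$ is the largest constant $c$ such that $w(A)\le c$ guarantees the GUS-property in all orders.

*MSC:* 90C33, 15A24, 15A60, 68Q17

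*Keywords:* Stein transformation, GUS-property, Z-transformations, numerical radius, co-NP-hardness

## 1. Introduction

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices with $\langle X,Y\rangle:=\operatorname{tr}(XY)$. For a linear map $L$ on $\mathcal S^n$ and $Q\in\mathcal S^n$, the semidefinite linear complementarity problem SDLCP$(L,Q)$ asks for $X\in\mathcal S^n$ with
$$X\succeq0,\qquad Y:=L(X)+Q\succeq0,\qquad \langle X,Y\rangle=0 .$$

**Definition 1.** The map $L$ has the *globally uniquely solvable* (GUS) property if SDLCP$(L,Q)$ has exactly one solution for each $Q$. It is *monotone* if $\langle X,L(X)\rangle\ge0$ for all $X$.

Three families, each given by a real matrix $A$, have served as the test cases of the subject. The Lyapunov transformation $AX+XA^T$ has the GUS-property exactly when $A$ is positive stable and positive semidefinite (Gowda and Song [7]). The multiplicative transformation $AXA^T$ has it exactly when $A$ is positive or negative definite (see the survey in [12]). The third family consists of the Stein transformations
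$$S_A(X):=X-AXA^T .$$
Gowda and Parthasarathy [6] showed that SDLCP$(S_A,Q)$ is solvable for all $Q$ exactly when $\rho(A)<1$. Uniqueness was studied by Gowda, Song and Ravindran [8] and by Song and Shin [13], mainly through monotonicity. To our knowledge, no efficient test for it has been found when $n\ge3$.

There was reason to expect one. The map $S_A$ is a **Z**-transformation [9], and for **Z**-matrices on the orthant, global uniqueness is just positive stability. The co-NP-completeness of the general P-matrix problem [3] therefore disappears in this class. Building on Yang and Yuan [15], Balaji [1] proved a conjecture of Tao [14] for the Lorentz cone: a **Z**-transformation has the GUS-property exactly when it is positive stable and positive semidefinite on the boundary of the cone. The semidefinite cone of order two is a Lorentz cone with boundary points $xx^T$. Hence, for $n=2$, the map $S_A$ has the GUS-property if and only if
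$$\rho(A)<1\quad\text{and}\quad |x^TAx|\le x^Tx\quad\text{for all }x\in\mathbb R^n. \tag{1}$$

We show that no efficient criterion holds for all $n$, unless P = NP. Our results are the following.

- Deciding whether $S_A$ has the GUS-property is co-NP-hard in the strong sense, even for tridiagonal matrices that satisfy (1) (Theorem 2). In particular, the problem is co-NP-hard for **Z**-transformations on semidefinite cones.
- For $A$ of order $n$, the map $S_{A\oplus rI_n}$ has the GUS-property for all $0<r<1$ if and only if $\rho(A)<1$ and $S_A$ is monotone (Theorem 3).
- If $w(A)\le1/\sqrt2$, then $S_A$ has the GUS-property. No larger constant works in all orders, even if $A^2=0$ (Theorem 4).
- Already for $n=3$, condition (1) is not sufficient, and positive semidefiniteness on the whole boundary is not necessary (Examples 1 and 2).

We do not claim that the problem belongs to co-NP.

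### 1.1. Notations

(i) $\|\cdot\|$ is the Frobenius or Euclidean norm, and $\|\cdot\|_2$ is the operator norm. The numerical radius is $w(A):=\max\{|z^*Az|:z\in\mathbb C^n,\ \|z\|=1\}$.

(ii) We put $q_A(X):=\langle X,S_A(X)\rangle$. The positive and negative parts of $X$ are $X^\pm\succeq0$, so that $X=X^+-X^-$.

(iii) The *signature* of a symmetric matrix is the number of its positive eigenvalues minus the number of its negative ones.

(iv) The letter $c$ denotes positive absolute constants. The constants in $O(\cdot)$ are also absolute.

### 1.2. Properties of symmetric matrices

We use the following standard facts; see [10].

(PR1) If $X,Y\succeq0$, the eigenvalues of $XY$ are real and nonnegative. If also $\operatorname{tr}(XY)=0$, then $XY=0$.

(PR2) By interlacing, deleting a row and the corresponding column changes the signature by at most one.

(PR3) By the Schur–Horn theorem, a nonscalar symmetric matrix with negative trace is orthogonally similar to one whose diagonal entries are distinct and negative.

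(PR4) We have $\rho(A)\le w(A)$. Also $AA^T+A^TA\preceq4w(A)^2I$, because the Hermitian and skew-Hermitian parts of $A$ have operator norm at most $w(A)$.

We also need the following known result.

**Theorem 1** ([6,7]). *Let $A$ be a real square matrix.*

(i) *SDLCP$(S_A,Q)$ is solvable for every $Q$ if and only if $\rho(A)<1$.*

(ii) *If $\rho(A)<1$ and $S_A$ is monotone, then $S_A$ has the GUS-property.*

## 2. Results

We begin with one necessary and two sufficient conditions for uniqueness to fail.

**Definition 2.** Let $A$ have order $n$, let $0\ne\Delta\in\mathcal S^n$, and put $E:=S_A(\Delta)$.

- We call $\Delta$ *critical* for $A$ if the eigenvalues of $\Delta E$ are real and nonpositive, and either $\operatorname{tr}(\Delta E)<0$ or $\Delta E=0$.
- We call $\Delta$ a *witness* for $A$ if $\Delta E$ has $n$ distinct negative eigenvalues.

Nonzero multiples of a critical matrix are critical.

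**Lemma 1.**

(i) *If $\rho(A)<1$ and $S_A$ lacks the GUS-property, then $A$ has a critical matrix.*

(ii) *If $\Delta,E\in\mathcal S^n$ and $\Delta E$ has $n$ distinct negative eigenvalues, then $E=-P\Delta P$ for some $P\succ0$.*

(iii) *If $S_A(\Delta)=-P\Delta P$ with $\Delta\neq0$ and $P\succ0$, then $S_A$ lacks the GUS-property.*

(iv) *If a principal submatrix of $A$ has a witness, then $S_A$ lacks the GUS-property.*

**Proof.** (i) By Theorem 1, some problem has two solutions $X\ne X'$, with corresponding matrices $Y,Y'$. For $\Delta:=X-X'$ we have $E=Y-Y'$. Since $XY=X'Y'=0$, we get $\Delta E=-(X+X')(Y+Y')$. Now apply (PR1).

(ii) Choose $V$ such that $\Lambda:=V^{-1}\Delta EV$ is diagonal. The symmetric matrices $D:=V^{-1}\Delta V^{-T}$ and $F:=V^TEV$ satisfy $DF=\Lambda=FD$. They commute with $\Lambda$, so they are diagonal. Take $P:=V^{-T}(-FD^{-1})^{1/2}V^{-1}$.

(iii) Let $Z:=P^{1/2}\Delta P^{1/2}$ and put
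$$X:=P^{-1/2}Z^+P^{-1/2},\qquad Y:=P^{1/2}Z^-P^{1/2}.$$
Define $X',Y'$ in the same way with $Z^+$ and $Z^-$ interchanged. These four matrices are positive semidefinite, and
$$\Delta=X-X',\qquad S_A(\Delta)=Y-Y',\qquad\langle X,Y\rangle=\langle X',Y'\rangle=0. \tag{2}$$
Thus $X$ and $X'$ both solve the problem with $Q:=Y-S_A(X)$.

(iv) After a permutation, we may assume that the leading principal submatrix $A_1$ has a witness $\Delta_1$. Put $E_1:=S_{A_1}(\Delta_1)$, which is invertible. By (ii) and the proof of (iii), there are $X_1,Y_1,X_1',Y_1'\succeq0$ satisfying (2) for $A_1$ and $\Delta_1$. For $\Delta:=\Delta_1\oplus0$, we can write
$$S_A(\Delta)=\begin{bmatrix}E_1&G\\G^T&E_2\end{bmatrix}=V^TE_1V+(0\oplus E_3),$$
where $V:=[\,I\ \ E_1^{-1}G\,]$ and $E_3:=E_2-G^TE_1^{-1}G$. Then (2) holds for
$$X:=X_1\oplus0,\qquad Y:=V^TY_1V+(0\oplus E_3^+),$$
$$X':=X_1'\oplus0,\qquad Y':=V^TY_1'V+(0\oplus E_3^-).\qquad\square$$

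The next two lemmas produce witnesses. The first adapts the classical partial fraction solution of the inverse eigenvalue problem for bordered diagonal matrices [2].

**Lemma 2.** *Let $D=\operatorname{diag}(d_i)$ and $F=\operatorname{diag}(f_i)$ be indexed by $i=\pm1,\dots,\pm K$, and put $\mu_i:=d_if_i$. Suppose that*
$$\mu_{-K}<\dots<\mu_{-1}<0<\mu_1<\dots<\mu_K,\qquad -\min_i|\mu_i|<\sum_i\mu_i<0,$$
*and that $d_i$ has sign $(-1)^{K-|i|}$. Let $\chi(\lambda):=\prod_i(\lambda-\mu_i)$. Let $p$ be a monic polynomial of degree $2K+1$ with distinct negative roots whose sum is $\sum_i\mu_i$. Then there is a real vector $g$ with*
$$g_i^2=\frac{p(\mu_i)}{d_i\,\chi'(\mu_i)}, \tag{3}$$
*and $p$ is the characteristic polynomial of $\begin{bmatrix}D&0\\0&-1\end{bmatrix}\begin{bmatrix}F&g\\g^T&0\end{bmatrix}$.*

**Proof.** The roots of $p$ lie in $(\mu_{-1},0)$. So $p(\mu_i)/\chi'(\mu_i)$ has sign $(-1)^{K-|i|}$, and the right side of (3) is positive. The characteristic polynomial in question is
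$$\chi(\lambda)\Big(\lambda+\sum_i\frac{d_ig_i^2}{\lambda-\mu_i}\Big).$$
Since $p$ and $\chi$ have the same sum of roots, the second factor is the partial fraction expansion of $p/\chi$. $\square$

**Lemma 3.** *Let $B$ have order $N$, with $I-B$ invertible. Let $D\in\mathcal S^N$, $F:=S_B(D)$, $J\in\mathcal S^k$ and $G\in\mathbb R^{N\times k}$. Suppose that*
$$\begin{bmatrix}D&0\\0&J\end{bmatrix}\begin{bmatrix}F&G\\G^T&0\end{bmatrix}$$
*has $N+k$ distinct negative eigenvalues. Then $B\oplus rI_k$ has a witness for all $r$ in a neighbourhood of $1$.*

**Proof.** Put $Z:=(I-B)^{-1}G$. For $\tau>0$, let
$$\Delta:=\begin{bmatrix}D&\tau Z\\\tau Z^T&\tau^{-2}J\end{bmatrix},\qquad\text{so that}\qquad S_{B\oplus I}(\Delta)=\begin{bmatrix}F&\tau G\\\tau G^T&0\end{bmatrix}.$$
Conjugating by $I\oplus\tau I$ shows that their product is similar to
$$\begin{bmatrix}D&\tau^2Z\\\tau^2Z^T&J\end{bmatrix}\begin{bmatrix}F&G\\G^T&0\end{bmatrix}.$$
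Having distinct negative eigenvalues is an open condition on real matrices. So $\Delta$ is a witness for $B\oplus I$ when $\tau$ is small. The same $\Delta$ is then a witness for $B\oplus rI$ when $r$ is near $1$. $\square$

### 2.1. Hardness of the GUS-property

**Theorem 2.** *It is co-NP-hard to decide, for a rational matrix $A$, whether $S_A$ has the GUS-property. This remains true when $A$ is tridiagonal, $\rho(A)<1$, $w(A)=1$, and the numerators and denominators of the entries are bounded by a fixed polynomial in the order of $A$.*

We reduce from EXACT COVER, which is NP-complete [11]: given subsets $C_1,\dots,C_k$ of a finite set, do some of them partition it?

The matrix $A$ will be a direct sum of weighted shifts and one $2\times2$ block on the borderline of (1). Each shift barely fails to be monotone, in essentially one direction. A critical matrix must combine these directions so that the associated eigenvalues cancel in pairs. Conversely, the $2\times2$ block turns such a cancellation into a witness. We first encode exact covers as cancellations.

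**Lemma 4.** *From an instance of EXACT COVER one can compute in polynomial time sets $\Omega_1,\dots,\Omega_m$ of positive integers, with $m\ge5$, $|\Omega_j|\ge m$ and all elements at most $3(\sum_j|\Omega_j|)^3$, such that the following hold for $\pi_j(z):=\sum_{s\in\Omega_j}z^s$.*

(a) *If there is an exact cover, then $\sum_j\sigma_j\pi_j=0$ for some nonzero $\sigma\in\{0,\pm1\}^m$ such that no integer lies in more than two of the sets $\Omega_j$ with $\sigma_j\ne0$.*

(b) *Let $\sigma\in\{0,\pm1\}^m$ be nonzero, and let $n_j$ be integers with $\max\{n_j:\sigma_j\neq0\}=0$. If $\sum_j\sigma_jz^{n_j}\pi_j(z)$ has no terms of nonnegative degree, then there is an exact cover.*

**Proof.** Take $m:=4k+1$ unknowns $x_0$ and $\alpha_i,\beta_i,\gamma_i,\delta_i$ ($1\le i\le k$), with values in $\{0,\pm1\}$. Impose the equations
$$x_0+\alpha_i+\beta_i=0,\qquad\beta_i+\gamma_i=0,\qquad\alpha_i+\gamma_i+\delta_i=0\qquad(1\le i\le k),$$
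and, for each point $e$ of the ground set,
$$x_0+\sum_{i:\,e\in C_i}\alpha_i=0 .$$
If $x_0=0$, then $\delta_i=-2\alpha_i$, and all unknowns vanish. So a nonzero solution has $x_0=-1$, up to an overall sign. Then $\alpha_i\in\{0,1\}$, and the sets $C_i$ with $\alpha_i=1$ form an exact cover.

Conversely, given an exact cover, take $x_0=-1$. Let $(\alpha_i,\beta_i,\gamma_i,\delta_i)$ be $(1,0,0,-1)$ if $C_i$ is used and $(0,1,-1,1)$ otherwise. This is a solution, and each equation contains at most two nonzero unknowns.

Repeat every equation $m$ times, and suppose that this gives $\ell$ equations. Label the $i$th of them by the integer $i+2\ell i^2$. Let $\Omega$ be the set of labels, and let $\Omega_j$ consist of the labels of the equations containing the $j$th unknown. Since $\ell\le\sum_j|\Omega_j|$, the size bounds hold. So does (a).

The set $\Omega$ is a Sidon set, in the manner of [4]. Indeed, the difference of the labels of $i\neq i'$ determines $i-i'$ and $i^2-i'^2$, and hence $i$ and $i'$. So $\Omega$ meets each nontrivial translate of itself in at most one point.

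In (b), put $\sigma_j':=\sigma_j$ if $n_j=0$, and $\sigma'_j:=0$ otherwise. Then $\sigma'\neq0$. The terms of $\sum_j\sigma'_j\pi_j$ have exponents in $\Omega$, and must be cancelled by the summands with $n_j<0$. There are fewer than $m$ such summands, and each has at most one exponent in $\Omega$. Thus $\sigma'$ violates fewer than $m$ equations. Every equation occurs $m$ times, so $\sigma'$ violates none. $\square$

**Construction of $A$.** Put
$$N:=6\sum_j|\Omega_j|,\qquad H:=H_0N^3,\qquad\varepsilon:=H^{-12}.$$
Here $H_0$ is an absolute integer constant, large enough for the estimates below. In particular $H\ge 8m$, and every element of every $\Omega_j$ is at most $H-1$.

For each $j$, list the numbers
$$t=s+b/H\qquad(s\in\Omega_j,\ b=0,1,2).$$
Begin the list with two elements of $\Omega_j$, and let $e_j$ be the second minus the first. Choose these so that $e_1,\dots,e_m$ are distinct. This can be done greedily, because $\Omega_j$ has at least $2(m-1)\ge m$ nonzero differences.

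*Block $j$* is the sequence of the numbers $-2^{t/H}$, in this order, followed by the numbers $+2^{t/H}$. Concatenating the $m$ blocks gives $\nu_1,\dots,\nu_N$, with $1\le|\nu_i|\le2$. Define
$$\varphi_0:=0,\qquad\varphi_i:=-(\nu_1+\dots+\nu_i),\qquad r_i:=\sqrt{\varphi_{i-1}+\varphi_i}.$$
Then $\varphi_i=0$ at the last index of each block, and $1\le\varphi_i\le H$ at all other indices $i\geq1$. Hence $1\le r_i\le\sqrt{2H}$.

Let $W$ be the $N\times N$ matrix with superdiagonal entries
$$a_i:=\sqrt{\frac{2\varphi_i}{r_ir_{i+1}}}\le\sqrt2$$
and zeros elsewhere. It is block diagonal, with one weighted shift for each $j$. Let $R_j$ be the diagonal matrix with entries $r_i$ on block $j$ and zeros elsewhere. Since $r_i-2\varphi_i/r_i=\nu_i/r_i$,
$$S_W(R_j)\text{ is diagonal, with entries }\nu_i/r_i\text{ on block }j\text{ and zeros elsewhere.}\tag{4}$$

Obtain $B$ from $W$ by replacing each nonzero $a_i$ with an integer multiple $b_i$ of $\varepsilon$ such that $a_i<b_i\le a_i+3\varepsilon$. Put $b_i:=0$ when $a_i=0$. Finally, let
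$$A:=B\oplus\begin{bmatrix}1&-\varepsilon\\\varepsilon&0\end{bmatrix}. \tag{5}$$
This matrix is computable in polynomial time, since the $a_i$ are needed only to accuracy $\varepsilon$. It is tridiagonal, and its entries are integer multiples of $\varepsilon$ in $(-2,2)$.

**Lemma 5.**

(a) *For every $X\in\mathcal S^N$ we have $q_W(X)\geq0$, and there is $D=\sum_jt_jR_j$ with $\|X-D\|^2\le O(H^4)\,q_W(X)$.*

(b) *$w(W)\le1-1/(32H^2)$.*

**Proof.** Choose $\theta_i\in[0,\pi/2]$ with $(\sqrt{\varphi_{i-1}},\sqrt{\varphi_i})=r_i(\sin\theta_i,\cos\theta_i)$.

(a) We make the usual ground state substitution $X_{ik}=\sqrt{r_ir_k}\,y_{ik}$. It gives
$$q_W(X)=\sum_{i,k}r_ir_k\,y_{ik}^2-2\sum_{i,k<N}\sqrt{\varphi_i\varphi_k}\;y_{ik}\,y_{i+1,k+1}.$$
Completing squares, we obtain
$$q_W(X)=\sum_{i,k}r_ir_k\big(1-\cos(\theta_i-\theta_k)\big)y_{ik}^2+\sum_{i,k<N}\sqrt{\varphi_i\varphi_k}\,(y_{ik}-y_{i+1,k+1})^2\ge0. \tag{6}$$

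Divide the pairs of indices into *chains*: maximal sequences $(i,k),(i+1,k+1),\dots$ along which each of the two indices stays in one block. In the second sum, links within a chain have weight at least $1$, and all other links have weight $0$. If a chain contributes $\omega$ to (6), then any two of its values $y_{ik}$ differ by at most $\sqrt{H\omega}$.

We claim that every chain off the main diagonal contains a pair with $|\theta_i-\theta_k|\ge c/H$. At the start of a chain, one index, say $i$, is first in its block, so $\theta_i=0$. There are two cases.

- If $k$ is not first in its block, then $\varphi_k\le\varphi_{k-1}+2\le3\varphi_{k-1}$. Hence $\theta_k\ge\pi/6$.
- If $i$ and $k$ are first in different blocks, consider the next pair. At the second index of block $j$ we have $\cot^2\theta=1+2^{e_j/H}$. The $e_j$ are distinct integers in $[-H,H]$, so the two angles differ by at least $c/H$.

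This proves the claim. By the first sum in (6), all values on such a chain are $O(H\sqrt\omega)$. The squares of the corresponding entries of $X$ therefore add up to $O(H^4\omega)$.

On the diagonal chain of block $j$, let $t_j$ be the first value $y_{ii}$. The squares of the corresponding entries of $X-t_jR_j$ add up to $O(H^3\omega)$. Summing over all chains proves (a).

(b) Since $a_i^2=2\cos\theta_i\sin\theta_{i+1}$, the arithmetic-geometric mean inequality gives
$$|z^*Wz|\le\sum_i\frac{\cos\theta_i+\sin\theta_i}{\sqrt2}\,|z_i|^2=\sum_i\sqrt{\frac{1+\sin2\theta_i}{2}}\;|z_i|^2 .$$
Now $|\cos2\theta_i|=|\nu_i|/r_i^2\ge1/(2H)$. So $\sin2\theta_i\le1-1/(8H^2)$, and (b) follows. $\square$

It follows that $w(B)\le w(W)+3\varepsilon<1$. The last block of (5) has numerical radius $1$, and its eigenvalues lie in $(0,1)$. Thus $w(A)=1$ and $\rho(A)<1$.

**Lemma 6.** *Let $\Delta$ be critical for the matrix (5), and let $X$ be its leading $N\times N$ block. After rescaling $\Delta$, there is $D=\sum_jt_jR_j$ with $\max_j|t_j|=1$ and*
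$$\|X-D\|+\|S_B(X)-S_W(D)\|=O(H^{-3}).$$

**Proof.** Let $v$ and $u$ be the coordinate vectors with indices $N+1$ and $N+2$. Write $\Delta=x\,vv^T+\Delta_1$ with $v^T\Delta_1v=0$. Put
$$y:=u^T\Delta u,\qquad\delta:=\|\Delta_1\|,\qquad E:=S_A(\Delta).$$
From $Av=v+\varepsilon u$ and $A^Tv=v-\varepsilon u$ we get
$$S_A(vv^T)=-\varepsilon(uv^T+vu^T)-\varepsilon^2uu^T,\qquad q_A(\Delta)=q_A(\Delta_1)-2\varepsilon^2xy. \tag{7}$$
If $\delta=0$, then $\Delta E=-\varepsilon x^2vu^T$ is nonzero with trace zero, which is impossible for a critical matrix. So $\delta>0$.

We claim that
$$2\varepsilon^2xy\le O(\varepsilon\delta^2). \tag{8}$$
This is clear if $\delta\ge\varepsilon|x|$. Otherwise, by homogeneity, we may assume that $x=1$ and $\delta<\varepsilon$. By (7), we then have $\|E\|=O(\varepsilon)$ and $Ev=-\varepsilon u+O(\delta)$. Consequently
$$\operatorname{tr}\big((\Delta E)^2\big)=(v^TEv)^2+2(Ev)^T\Delta_1(Ev)+\operatorname{tr}\big((\Delta_1E)^2\big)\ge2\varepsilon^2y-O(\varepsilon\delta^2).$$
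The eigenvalues of $\Delta E$ are real and nonpositive, so
$$\operatorname{tr}\big((\Delta E)^2\big)\le q_A(\Delta)^2=O\big((\delta^2+\varepsilon^2\delta)^2\big)=O(\varepsilon^2\delta^2).$$
These two inequalities prove (8).

Let $A^\circ:=W\oplus1\oplus0$, so that $\|A-A^\circ\|_2\le3\varepsilon$. Since $q_A(\Delta)\le0$, equations (7) and (8) give $q_{A^\circ}(\Delta_1)\le O(\varepsilon\delta^2)$.

Let $z$ consist of the first $N$ entries of $\Delta v$. Then $q_{A^\circ}(\Delta_1)$ is the sum of $q_W(X)$, of $2(\|z\|^2-z^TWz)$, and of the squares of the entries in the last row and column of $\Delta$. Lemma 5(b) yields
$$q_W(X)+\frac{\delta^2-\|X\|^2}{32H^2}\le O(\varepsilon\delta^2).$$
As $q_W(X)\ge0$, we obtain $\delta^2\le2\|X\|^2$. Hence $X\neq0$ and $q_W(X)\le O(\varepsilon)\|X\|^2$.

Lemma 5(a) now gives $D=\sum_jt_jR_j$ with $\|X-D\|\le O(H^{-4})\|X\|$. In particular $D\ne0$. Rescale so that $\max_j|t_j|=1$. Then $\|X\|\le2\|D\|=O(H)$, and so $\|X-D\|=O(H^{-3})$. The remaining estimate follows from $\|B-W\|_2\le3\varepsilon$. $\square$

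**Proof of Theorem 2.** We have checked the restrictions on $A$. It remains to show that $S_A$ lacks the GUS-property if and only if there is an exact cover.

*Suppose that there is an exact cover.* Take $\sigma$ from Lemma 4(a), and let $B'$ be the principal submatrix of $B$ formed by the blocks with $\sigma_j\neq0$. Put
$$t_j:=2^{1/(4H^2)}\ \text{ if }\sigma_j=1,\qquad t_j:=-1\ \text{ if }\sigma_j=-1.$$
Let $D$ be the restriction of $\sum t_jR_j$ to these blocks, and let $F:=S_{B'}(D)$. Both matrices are diagonal. By (4), the entries of $DF$ on block $j$ are
$$\mu_i=t_j^2\big(\nu_i-(b_i^2-a_i^2)r_ir_{i+1}\big)=t_j^2\nu_i+O(\varepsilon H),$$
where the correction is absent at the last index of a block. The $\nu_i$ add up to zero on each block. So $\sum_i\mu_i$ is negative and is $O(\varepsilon H^2)$, whereas $|\mu_i|\ge1/2$ for all $i$.

Every integer $s$ covered by the chosen sets lies in exactly one with $\sigma_j=1$ and exactly one with $\sigma_j=-1$. Therefore the numbers $t_j^2\nu_i$ are
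$$\pm2^{(s+b/(2H))/H},\qquad b=0,1,\dots,5,$$
each occurring once. The corresponding entry of $D$ is positive for odd $b$ and negative for even $b$. These numbers are at least $cH^{-2}$ apart, so the $\mu_i$ are in the same order.

Thus $D$ and $F$, suitably reindexed, satisfy the hypotheses of Lemma 2. As $B'$ is nilpotent, Lemma 3 gives a witness for $B'\oplus1$. This is a principal submatrix of $A$, so $S_A$ lacks the GUS-property by Lemma 1(iv).

*Suppose that $S_A$ lacks the GUS-property.* By Lemma 1(i), there is a critical matrix $\Delta$. Put $E:=S_A(\Delta)$, and take $X$ and $D$ as in Lemma 6. Since $\Delta E$ has no positive eigenvalue, the symmetric matrix
$$\begin{bmatrix}\Delta&\lambda I\\\lambda I&E\end{bmatrix}$$
is nonsingular for every $\lambda>0$. Its signature is zero for large $\lambda$, and hence for all $\lambda>0$. Deleting four rows and columns and using (PR2), we find that
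$$\left|\operatorname{signature}\begin{bmatrix}X&\lambda I\\\lambda I&S_B(X)\end{bmatrix}\right|\le4\qquad(\lambda>0). \tag{9}$$

Let $\sigma_j:=\operatorname{sign}t_j$. For $t_j\ne0$, write $t_j^2=2^{\tau_j/H}$, so that $\max_j\tau_j=0$. The intervals $[\tau_j-1/H,\ \tau_j+3/H]$ have total length at most $4m/H\le1/2$. So there is $\vartheta\in(-1,0)$ such that $\vartheta+\mathbb Z$ misses all of them. Put $n_j:=\lfloor\tau_j-\vartheta\rfloor$. Then $\max_jn_j=0$.

For an integer $h$, an element $s\in\Omega_j$ and $b\in\{0,1,2\}$, consider the number
$$(s+b/H+\tau_j)-(\vartheta+h). \tag{10}$$
By the choice of $\vartheta$, its absolute value exceeds $1/H$, and it is positive exactly when $s+n_j\ge h$.

Fix an integer $h$ with $0\le h\le H$, and choose $\lambda>0$ with $\lambda^2=2^{(\vartheta+h)/H}\in[1/2,2]$. By (4), the matrix
$$\begin{bmatrix}D&\lambda I\\\lambda I&S_W(D)\end{bmatrix} \tag{11}$$
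is, after a permutation, the direct sum of the matrices
$$\begin{bmatrix}t_jr_i&\lambda\\\lambda&t_j\nu_i/r_i\end{bmatrix}\qquad(i\text{ in block }j).$$
Each has norm $O(H^{1/2})$ and determinant $t_j^2\nu_i-\lambda^2$. This determinant has absolute value at least $cH^{-2}$. That is clear if $t_j^2\nu_i\le0$, and it follows from the bound on (10) otherwise. So all eigenvalues of (11) have absolute value at least $cH^{-5/2}$.

By Lemma 6, the matrices in (9) and (11) differ by $O(H^{-3})$. They therefore have the same signature. A $2\times2$ summand contributes $2\sigma_j$ if its determinant is positive, and $0$ otherwise. Counting the three values of $b$, we see that the signature equals
$$6\sum_{j:\,\sigma_j\neq0}\sigma_j\,\big|\{s\in\Omega_j:\ s+n_j\ge h\}\big|.$$
By (9), this multiple of $6$ is zero. This holds for $h=0,\dots,H$, and all exponents $s+n_j$ are less than $H$. Taking differences of consecutive values of $h$, we conclude that $\sum_j\sigma_jz^{n_j}\pi_j(z)$ has no terms of nonnegative degree. By Lemma 4(b), there is an exact cover. $\square$

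### 2.2. Direct sums and the numerical radius

The same bordering argument shows that uniqueness which survives direct sums has a simple description.

**Theorem 3.** *For a real $n\times n$ matrix $A$, the following are equivalent.*

(T1) *$S_{A\oplus C}$ has the GUS-property for every real square matrix $C$ such that $\rho(C)<1$ and $S_C$ is monotone.*

(T2) *$S_{A\oplus rI_n}$ has the GUS-property for every $r\in(0,1)$.*

(T3) *$\rho(A)<1$ and $S_A$ is monotone.*

**Proof.** Clearly (T1) implies (T2).

Assume (T3), and let $C$ be as in (T1). By Theorem 1(ii), it suffices to show that $S_{A\oplus C}$ is monotone. This follows once we prove that $\langle Z,AZC^T\rangle\le\|Z\|^2$ for every off-diagonal block $Z$.

Let $Z=\sum_is_iu_iv_i^T$ be a singular value decomposition. Put $U:=\sum_is_iu_iu_i^T$ and $V:=\sum_is_iv_iv_i^T$. By the Cauchy–Schwarz inequality and monotonicity,
$$\langle Z,AZC^T\rangle=\sum_{i,j}s_is_j(u_i^TAu_j)(v_i^TCv_j)\le\langle U,AUA^T\rangle^{1/2}\langle V,CVC^T\rangle^{1/2}\le\|Z\|^2 .$$
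This proves (T1).

Assume (T2). Then $\rho(A)<1$ by Theorem 1(i). Suppose that $q_A(X)<0$ for some $X$. The map $Y\mapsto AYA^T$ preserves semidefiniteness, so $q_A(X^++X^-)\le q_A(X)$. Hence there is $D\succ0$ with $q_A(D)<0$.

Put $F:=S_A(D)$. The matrix $D^{1/2}FD^{1/2}$ has negative trace. It is not scalar, for otherwise $F\prec0$ and $D=\sum_{k\ge0}A^kF(A^T)^k\prec0$. By (PR3), there is $V$ with
$$V^{-1}DV^{-T}=I,\qquad V^TFV=T+T^T,$$
where $T$ is triangular with distinct negative diagonal entries.

For small $\eta>0$, put $G:=V^{-T}(T^TT-\eta I)^{1/2}$ and $J:=-I_n$. The product in Lemma 3 then has characteristic polynomial
$$\det\big((\lambda I-T)^T(\lambda I-T)-\eta I\big).$$
Fix $n+1$ negative numbers that strictly interlace the diagonal entries of $T$. For small $\eta$, the polynomial is positive at these numbers. It is negative at each $T_{ii}$, because $T_{ii}I-T$ has a one-dimensional kernel. So it has $2n$ distinct negative roots. Lemma 3 and Lemma 1(iv) now contradict (T2). $\square$

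For $a>0$, put
$$A_{a,k}:=\begin{bmatrix}0&aI_k\\0&0\end{bmatrix}.$$
Then $A_{a,k}^2=0$ and $w(A_{a,k})=a/2$. By (1), the Stein transformation of $A_{a,1}$ has the GUS-property exactly when $a\le2$. In Lorentz coordinates, this is Example 4 of [1] with $\alpha=a^2/2$. Taking many copies of this matrix lowers the threshold.

**Theorem 4.**

(A) *If $w(A)\le1/\sqrt2$, then $S_A$ has the GUS-property.*

(B) *For every $a>\sqrt2$ there is $k$ such that the Stein transformation of $A_{a,k}$ lacks the GUS-property.*

**Proof.** (A) Let $X=\sum_ix_iu_iu_i^T$ be a spectral decomposition. By (PR4),
$$\langle X,AXA^T\rangle=\sum_{i,j}x_ix_j(u_i^TAu_j)^2\le\frac12\sum_ix_i^2\,u_i^T(AA^T+A^TA)u_i\le\|X\|^2 .$$
Also $\rho(A)<1$, so Theorem 1(ii) applies.

(B) For $P\succ0$ of order $2k$, let $\Gamma_P$ be the inverse of the map $X\mapsto X+PXP$ on $\mathcal S^{2k}$. It is self-adjoint, with operator norm at most $1$. For $Y\in\mathcal S^k$, let $\Phi_P(Y)$ be the lower right block of $\Gamma_P(Y\oplus0)$. Then $\Phi_P^*(Y)$ is the upper left block of $\Gamma_P(0\oplus Y)$.

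We first show that $\|\Phi_P\|_2>a^{-2}$ for some $k$ and $P$. We use a harmonic spectrum, suggested by the real part of the Volterra operator [5]. Let
$$T:=\operatorname{diag}\big((-1)^{i-1}i^{-1/2}\big)_{i=1}^K,\qquad D:=T\oplus T,\qquad F:=\big(-(1+\eta)T\big)\oplus T .$$
For small $\eta>0$, Lemma 2 applies after reindexing. As $\eta\to0$, we have $p\to\lambda^{2K+1}$ and $\chi\to\prod_{j\le K}(\lambda^2-j^{-2})$. At $\lambda=\pm1/i$, the limit of $|p/\chi'|$ is
$$\frac1{2i^2}\prod_{j\le K,\ j\ne i}\Big|1-\frac{i^2}{j^2}\Big|^{-1}=\frac{(K!)^2}{i^2\,(K-i)!\,(K+i)!}\le\frac1{i^2}.$$
By (3), the limit of $\|g\|^2$ is at most $2\sum_i i^{-3/2}<6$. Fix $\eta$ so small that $\|g\|^2\le6$ and $\eta\|T\|\le1$.

Apply Lemma 1(ii) to the two factors in Lemma 2, and add a zero row and column to each factor. Put $k:=K+1$ and $\widehat T:=T\oplus0$. After a permutation of coordinates, we obtain $\Delta,E\in\mathcal S^{2k}$ and $P\succ0$ with
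$$E=-P\Delta P,\qquad\Delta=\widehat T\oplus\widehat T+O(1),\qquad\Delta-E=2\widehat T\oplus0+O(1).$$
The errors are in the Frobenius norm and are bounded independently of $K$. Since $\Gamma_P(\Delta-E)=\Delta$, it follows that $\Phi_P(2\widehat T)=\widehat T+O(1)$. But $\|\widehat T\|^2=\sum_{i\le K}1/i\to\infty$. So $\|\Phi_P\|_2\ge\frac12-o(1)$, which exceeds $a^{-2}$ for large $K$.

As $\Phi_I=0$, continuity gives $P\succ0$ with $\|\Phi_P\|_2=a^{-2}$. Choose nonzero singular vectors $Y_1,Y_2$ with $a^2\Phi_P(Y_1)=Y_2$ and $a^2\Phi_P^*(Y_2)=Y_1$. Define
$$\widehat\Delta:=a^2\,\Gamma_P(Y_1\oplus0)\ \oplus\ a^2\,\Gamma_P(0\oplus Y_2),\qquad\widehat P:=P\oplus P.$$
Regard these as matrices on four copies of $\mathbb R^k$. The compression of $\widehat\Delta$ to the two middle copies is $Y_2\oplus Y_1$.

Let $A$ map the third copy to the first, and the second copy to the fourth, by $a$ times the identity. Let it vanish on the first and fourth copies. Then
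$$A\widehat\Delta A^T=a^2(Y_1\oplus0\oplus0\oplus Y_2)=\widehat\Delta+\widehat P\widehat\Delta\widehat P .$$
By Lemma 1(iii), $S_A$ lacks the GUS-property. Since $A$ is permutation similar to $A_{a,2k}$, this proves (B). $\square$

The boundary criterion of [1] has two natural readings in higher rank: positive semidefiniteness on the extreme rays, which gives (1), or on the whole boundary. The following examples show that neither characterizes the GUS-property in order three.

**Example 1.** Let
$$A:=\begin{bmatrix}0&3/2&0\\0&0&0\\0&0&r\end{bmatrix},\qquad\tfrac34\le r<1 .$$
Then $w(A)=r<1$, so (1) holds. For the leading $2\times2$ block, $D:=I_2$ gives $F=\operatorname{diag}(-5/4,1)$, and Lemma 2 applies with $K=1$. By Lemma 3 and Lemma 1(iv), $S_A$ lacks the GUS-property for all $r$ close to $1$.

**Example 2.** Let $A:=A_{a,1}\oplus0$, of order three, with $a>\sqrt2$. Here $q_A(X)=\|X\|^2-a^2X_{11}X_{22}$, which is negative at the boundary point $\operatorname{diag}(1,1,0)$. Nevertheless, $S_A$ has the GUS-property for all $a$ close to $\sqrt2$.

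If not, Lemma 1(i) gives critical matrices of norm one along a sequence $a\downarrow\sqrt2$. Let $\Delta$ be a limit point. For $a=\sqrt2$, the eigenvalues of $\Delta S_A(\Delta)$ are then real and nonpositive, so $q_A(\Delta)\le0$. This forces $\Delta=t\operatorname{diag}(1,1,0)$ with $t\ne0$. But then $\Delta S_A(\Delta)=t^2\operatorname{diag}(-1,1,0)$ has a positive eigenvalue, which is a contradiction.

## References

[1] R. Balaji, A uniqueness result for linear complementarity problems over the Jordan spin algebra, Linear Algebra Appl. 479 (2015) 1–11.

[2] D. Boley, G.H. Golub, A survey of matrix inverse eigenvalue problems, Inverse Problems 3 (1987) 595–622.

[3] G.E. Coxson, The P-matrix problem is co-NP-complete, Math. Program. 64 (1994) 173–178.

[4] P. Erdős, P. Turán, On a problem of Sidon in additive number theory, and on some related problems, J. London Math. Soc. 16 (1941) 212–215.

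[5] I.C. Gohberg, M.G. Krein, Theory and Applications of Volterra Operators in Hilbert Space, Amer. Math. Soc., Providence, 1970.

[6] M.S. Gowda, T. Parthasarathy, Complementarity forms of theorems of Lyapunov and Stein, and related results, Linear Algebra Appl. 320 (2000) 131–144.

[7] M.S. Gowda, Y. Song, On semidefinite linear complementarity problems, Math. Program. 88 (2000) 575–587.

[8] M.S. Gowda, Y. Song, G. Ravindran, On some interconnections between strict monotonicity, globally uniquely solvable, and P properties in semidefinite linear complementarity problems, Linear Algebra Appl. 370 (2003) 355–368.

[9] M.S. Gowda, J. Tao, Z-transformations on proper and symmetric cones, Math. Program. Ser. B 117 (2009) 195–221.

[10] R.A. Horn, C.R. Johnson, Matrix Analysis, second ed., Cambridge University Press, Cambridge, 2013.

[11] R.M. Karp, Reducibility among combinatorial problems, in: Complexity of Computer Computations, Plenum, New York, 1972, pp. 85–103.

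[12] K.C. Sivakumar, A complementarity property of rank-one multiplicative maps, arXiv:2609.37197, 2026.

[13] Y.J. Song, S.H. Shin, On Stein transformation in semidefinite linear complementarity problems, J. Appl. Math. Inform. 32 (2014) 285–295.

[14] J. Tao, Strict semimonotonicity property of linear transformations on Euclidean Jordan algebras, J. Optim. Theory Appl. 144 (2010) 575–596.

[15] W.H. Yang, X. Yuan, The GUS-property of second-order cone linear complementarity problems, Math. Program. Ser. A 141 (2013) 295–317.
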